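# A Sharp Dominance Threshold for Symmetry-Aware Covariance Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-aware shrinkage blends the sample covariance with its average over a group, at an intensity estimated from the data. This paper determines the groups for which the blend is harmless even when the assumed symmetry is false. The data are Gaussian, the loss is the squared Frobenius norm, and the sample size exceeds an absolute constant that does not depend on the dimension. Thornton's plug-in estimator is shown to dominate the sample covariance if and only if the group has no invariant subspace of dimension one, two or three. Every permutation group fails this condition, but dominance is restored by confining the shrinkage to the irreducible components of dimension at least four. For an arbitrary group, the plug-in is shown to recover almost all of the oracle improvement when the sample size and the effective dimension of the residual noise are large. The same analysis shows that the original Ledoit–Wolf estimator dominates the sample covariance if and only if there are at least five variables.

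## 1 Introduction

The sample covariance $\hat R$ of $N$ observations in dimension $M$ is usually regularized by shrinking it toward a simple target. Ledoit and Wolf (2004) use a multiple of the identity. Andersson (1975) and Shah and Chandrasekaran (2012) assume instead that the population covariance $\Sigma$ is invariant under a known group $G$, and estimate it by the Reynolds projection $\mathcal P_G(\hat R)$. Thornton (2026) joins the two ideas in the family

$$\hat R(\alpha)=(1-\alpha)\hat R+\alpha\,\mathcal P_G(\hat R),\qquad 0\le\alpha\le1, \tag{1}$$

and gives a closed-form plug-in intensity $\hat\alpha$.

Thornton's candidate groups need not be symmetries of $\Sigma$, since a poor candidate should receive a small intensity. The objective of this paper is to determine when that protection is complete. *For which groups does $\hat R(\hat\alpha)$ improve on $\hat R$ at every $\Sigma$, however wrong the symmetry?*

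The answer depends on one integer,

$$m(G)=\text{the least dimension of a nonzero }G\text{-invariant subspace of }\mathbb R^M.$$

Theorem 3.7 gives an absolute constant $N_0$ such that, for $N\ge N_0$, the plug-in dominates $\hat R$ exactly when $m(G)\ge4$. The dimension may be arbitrarily large relative to $N$, and the condition number of $\Sigma$ is unrestricted.

The closest earlier results are of three kinds. First, there are dominance theorems for Wishart matrices. Haff (1980) works with invariant losses and an invertible sample covariance. Leung and Chan (1998) use Frobenius loss and shrink toward the scaled identity with a fixed intensity of order $1/N$. Such an intensity does not adapt, and gains little when the target is correct.

Second, there are guarantees for estimated intensities. Ledoit and Wolf (2004) prove asymptotic optimality, and Chen et al. (2010) improve their estimator by Rao–Blackwellization. Thornton (2026) states an oracle inequality with an additive error of order $N^{-2}$. Utpala and Sriperumbudur (2022) prove one of that order for shrinkage toward a fixed point of a Hilbert space. At a fixed mismatched $\Sigma$, however, the whole oracle improvement is itself of order $N^{-2}$. These bounds therefore leave the sign of the improvement undecided.

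Third, for a normal mean, dominance is governed by the dimension (James and Stein, 1961), or more generally by the ratio of the trace of the noise covariance to its largest eigenvalue (Bock, 1975). That ratio does not decide the present question. It equals one at a rank-one covariance, even for groups that turn out to be harmless. The difference is that here the estimated noise level is correlated with the estimation error. The main work of the paper is an inequality for Reynolds projections, Proposition 3.6, which accounts for this correlation.

Section 2 recalls the estimators. Section 3 develops the theory, with each proof placed directly after its statement. Section 4 applies the results to specific groups, Section 5 discusses their scope, and Section 6 concludes.

## 2 Background

### 2.1 Notation and the Reynolds projection

Let $x_1,\dots,x_N$, with $N\ge2$, be independent copies of $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^M$, and put $\hat R=N^{-1}\sum_n x_nx_n^\top$. Norms are Euclidean or Frobenius unless marked otherwise. The letter $C$ denotes absolute constants.

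Throughout, $G$ is a closed subgroup of $O(M)$, finite or infinite, that is not contained in $\{\pm I\}$. With $dg$ the Haar probability measure, put

$$\mathcal P(A)=\mathcal P_G(A)=\int_G gAg^\top dg,\qquad \mathcal Q(A)=A-\mathcal P(A).$$

These are complementary orthogonal projections on the symmetric matrices. The map $\mathcal P$ preserves the trace and positive semidefiniteness. The assumption on $G$ says that $\mathcal Q\ne0$. Write

$$B=\mathcal Q(\Sigma),\qquad \hat B=\mathcal Q(\hat R),\qquad D=\|B\|^2,\qquad V=\mathbb E\|\mathcal Q(xx^\top)-B\|^2 .$$

We assume $V>0$, which holds whenever $\Sigma\succ0$.

### 2.2 The two calibrations

Given an orthogonal projection $\mathcal Q'$ on the symmetric matrices, let $Z_n=\mathcal Q'(x_nx_n^\top)$, with sample mean $\bar Z$. Set

$$\hat U=\frac1N\sum_n\|Z_n-\bar Z\|^2,\qquad \hat\alpha=\min\Big\{1,\frac{\hat U}{N\|\hat B\|^2}\Big\}, \tag{2}$$

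with $\hat\alpha=1$ if $\hat B=0$. Two choices are considered.

- The **plug-in** of Thornton (2026) has $\mathcal Q'=\mathcal Q$.
- The **Ledoit–Wolf estimator** has $G=O(M)$ and $\mathcal Q'$ equal to the identity map.

The improvement over the sample covariance is

$$\Delta=\mathbb E\|\hat R-\Sigma\|^2-\mathbb E\|\hat R(\hat\alpha)-\Sigma\|^2
=\mathbb E\big[2\hat\alpha\langle\hat B,\hat B-B\rangle-\hat\alpha^2\|\hat B\|^2\big]. \tag{3}$$

The best nonrandom intensity is $\alpha^*=V/(V+ND)$. Its improvement, the *oracle improvement*, is

$$\Delta^*=\frac{V^2}{N(V+ND)}.$$

### 2.3 Standard tools

Three classical facts are used.

**(T1)** If $f:\mathbb R^M\to\mathbb R^M$ is locally Lipschitz and $f$ and its Jacobian $f'$ grow polynomially, then $\mathbb E[x^\top f(x)]=\mathbb E\operatorname{tr}(\Sigma f'(x))$ (Stein, 1981). For singular $\Sigma$, derivatives are taken along its range.

**(T2)** A Hilbert-space-valued polynomial of degree at most two in Gaussian variables has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$. The scalar case is in Janson (1997, Chapter 5), and Minkowski's inequality gives the general case.

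**(T3)** For $p\ge2$, the mean of $N$ independent copies of a centered Hilbert-space-valued variable $X$ has $L^p$ norm at most $C_pN^{-1/2}\|X\|_{L^p}$. This follows from symmetrization and the Kahane–Khintchine inequality (Ledoux and Talagrand, 1991).

## 3 Theory

### 3.1 Setup and notation

For an orthonormal basis $(E_j)$ of the range of $\mathcal Q$, put $\Gamma=2\sum_jE_j\Sigma E_j$. Define $\Gamma'$ in the same way from $\mathcal Q'$, and let $Z=\mathcal Q'(xx^\top)$. The Gaussian fourth-moment formula gives

$$V=\operatorname{tr}(\Gamma\Sigma),\qquad U:=\mathbb E\|Z-\mathbb EZ\|^2=\operatorname{tr}(\Gamma'\Sigma),\qquad \mathbb E[xx^\top(Z-\mathbb EZ)]=\Sigma\Gamma'. \tag{4}$$

For nonzero $A$ in the range of $\mathcal Q$, let

$$\ell(A)=\operatorname{tr}(A\Sigma A\Sigma)/\|A\|^2,$$

and let $\ell_*$ be the maximum of $\ell$. Then $2\ell_*$ is the largest eigenvalue of the covariance operator of $\mathcal Q(xx^\top)$, and $\ell_*\le\min\{V/2,\|\Sigma\|_{\rm op}^2\}$.

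Put $K=\operatorname{tr}(\Gamma'\Sigma B\Sigma)$. When $D>0$, put

$$L=\ell(B),\qquad J=U(2V-U)+8K-8UL. \tag{5}$$

Corollary 3.5 will identify $J/V^2$ as the limit of $\Delta/\Delta^*$. For the plug-in, $U=V$ and $J=V^2+8K-8VL$. For the Ledoit–Wolf estimator,

$$\Gamma=(\operatorname{tr}\Sigma)I+(1-2/M)\Sigma,\qquad \Gamma'=(\operatorname{tr}\Sigma)I+\Sigma. \tag{6}$$

### 3.2 Structural inequalities

For vectors $u,w$, write $u\odot w=(uw^\top+wu^\top)/2$ and

$$\rho_u=\|\mathcal Q(uu^\top)\|,\qquad q(u,w)=\langle\mathcal Q(uu^\top),\mathcal Q(ww^\top)\rangle,\qquad \gamma(u,w)=2\|\mathcal Q(u\odot w)\|^2.$$

**Lemma 3.1 (Pairwise inequalities).** *For every $G$,*

$$\text{(a)}\quad \gamma\ge\rho_u\rho_w+q.$$

*If $m(G)\ge4$, then $\|\mathcal P(A)\|_{\rm op}\le\frac14\operatorname{tr}A$ for $A\succeq0$, $\rho_u^2\ge\frac34\|u\|^4$, and*

$$\text{(b)}\quad\gamma\ge\tfrac12\rho_u\rho_w-\tfrac52q,\qquad
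\text{(c)}\quad q\ge-\tfrac13\rho_u\rho_w,\qquad
\text{(d)}\quad\gamma\le\tfrac53\rho_u\rho_w+q.$$

*Proof.* By homogeneity, take $u,w$ to be unit vectors. Put $P_u=\mathcal P(uu^\top)$, $P_w=\mathcal P(ww^\top)$ and

$$c=\langle u,w\rangle^2,\qquad p=\langle P_u,P_w\rangle,\qquad s=\|P_u\|\|P_w\|,\qquad\theta=2\|\mathcal P(u\odot w)\|^2.$$

Then $q=c-p$, $\gamma=1+c-\theta$, $0\le p\le s$, and

$$\rho_u\rho_w=\sqrt{(1-\|P_u\|^2)(1-\|P_w\|^2)}\le1-s.$$

We have $\|P_u\|^2=\int\langle u,gu\rangle^2dg$ and $p=\int\langle u,gw\rangle^2dg=\int\langle w,gu\rangle^2dg$. Cauchy–Schwarz therefore gives

$$\theta=\int\big[\langle u,gu\rangle\langle w,gw\rangle+\langle u,gw\rangle\langle w,gu\rangle\big]dg\le s+p.$$

Thus $\gamma\ge1-s+q$, which proves (a).

Now let $m(G)\ge4$. The eigenspaces of $\mathcal P(A)$ are invariant, so every eigenvalue has multiplicity at least four. For $A\succeq0$, this gives

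$$\|\mathcal P(A)\|_{\rm op}\le\tfrac14\operatorname{tr}A,\qquad\|\mathcal P(A)\|^2\le\tfrac14(\operatorname{tr}A)^2.$$

Hence $\rho_u^2,\rho_w^2\ge\frac34$ and $p\le\frac14$. Parts (c) and (d) follow from $q\ge-\frac14$ and $\gamma\le1+c\le\frac54+q$.

For (b), put $y_\pm=(u\pm w)/2$ and $A_\pm=\mathcal P(y_\pm y_\pm^\top)$. Then $A_+-A_-=\mathcal P(u\odot w)$ and $A_++A_-=(P_u+P_w)/2$, so

$$\theta+2p\le2\|A_+-A_-\|^2+2\|A_++A_-\|^2\le\|y_+\|^4+\|y_-\|^4=\tfrac12(1+c).$$

Therefore $\gamma\ge\frac12+2p=\frac12(1-p)+\frac52p\ge\frac12\rho_u\rho_w-\frac52q$. ∎

**Lemma 3.2 (An adapted decomposition).** *For the plug-in, there are vectors $u_i$ with $\Sigma=\sum_iu_iu_i^\top$ such that, with*

$$Y_i=\mathcal Q(u_iu_i^\top),\qquad\rho_i=\|Y_i\|,\qquad h_i=\langle Y_i,B\rangle,\qquad v_i=\sum_j\gamma(u_i,u_j)\ge0,$$

*one has*

$$B=\sum Y_i,\quad D=\sum h_i,\quad V=\sum v_i,\quad K=\sum v_ih_i,\quad\operatorname{tr}(B\Sigma B\Sigma)=\sum h_i^2 .$$

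*Consequently,*

$$V\ge\Big(\sum\rho_i\Big)^2+D\ge2D,\qquad|K|\le V\sqrt{\ell_*D}. \tag{7}$$

*If $m(G)\ge4$, then also $V\ge\frac34(\operatorname{tr}\Sigma)^2$.*

*Proof.* Take an orthonormal eigenbasis $(e_i)$ of $\Sigma^{1/2}B\Sigma^{1/2}$, and let $u_i=\Sigma^{1/2}e_i$. The corresponding eigenvalues are the $h_i$. The definition of $\Gamma$ gives $u_i^\top\Gamma u_i=v_i$. The identities follow by evaluating the traces in this basis.

Summing Lemma 3.1(a) over all pairs and using $\|B\|\le\sum\rho_i$ proves the first part of (7). The second follows from $\max_i h_i^2\le\ell_*D$. If $m(G)\ge4$, then $\sum\rho_i\ge\frac{\sqrt3}2\operatorname{tr}\Sigma$. ∎

By (7), $\alpha^*\ge2/(N+2)$. Every fixed intensity in $(0,4/(N+2))$ therefore improves on $\hat R$, for every group. This extends the identity-target result of Leung and Chan (1998), and it shows that the threshold below arises from estimating the intensity.

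### 3.3 The risk at an estimated intensity

This subsection covers both calibrations. Put $\chi=\mathbf 1\{\hat\alpha<1\}$ and

$$\tilde V=\operatorname{tr}(\Gamma\hat R),\qquad
\tilde K=\frac1N\sum_nx_n^\top(Z_n-\bar Z)\Sigma\hat Bx_n,\qquad
\tilde L=\frac{\operatorname{tr}(\hat B\Sigma\hat B\hat R)}{\|\hat B\|^2}.$$

**Lemma 3.3 (Exact risk identity).**

$$N\Delta=\mathbb E\Big[\hat\alpha\big\{2\tilde V-\hat U+8\chi(\tilde K/\hat U-\tilde L)\big\}\Big]+\mathbb E\big(\hat U-N\|\hat B\|^2\big)_+ . \tag{8}$$

*Proof.* The map $(s,A)\mapsto\min\{1,s^2/\|A\|^2\}A$ is Lipschitz, and $\hat U^{1/2}$ is a seminorm of $(Z_1,\dots,Z_N)$. Since $\hat B=\mathcal Q(\bar Z)$, the matrix $\hat\alpha\hat B$ is a Lipschitz function of $(Z_1,\dots,Z_N)$. Hence (T1) applies to $x_n\mapsto\hat\alpha\hat Bx_n$. It gives

$$\mathbb E\big[\hat\alpha\big(x_n^\top\hat Bx_n-\operatorname{tr}(\Sigma\hat B)\big)\big]
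=\mathbb E\Big[\frac{\hat\alpha}Nx_n^\top\Gamma x_n+(\nabla_n\hat\alpha)^\top\Sigma\hat Bx_n\Big].$$

The polynomials $\hat U$, $\|\hat B\|^2$ and $\hat U-N\|\hat B\|^2$ do not vanish identically on the support of the sample. They are therefore nonzero almost surely, and

$$\nabla_n\hat\alpha=\frac{4\chi\hat\alpha}N\Big(\frac{Z_n-\bar Z}{\hat U}-\frac{\hat B}{\|\hat B\|^2}\Big)x_n .$$

Summing over $n$ yields

$$N\,\mathbb E[\hat\alpha\langle\hat B,\hat B-B\rangle]=\mathbb E\big[\hat\alpha\{\tilde V+4\chi(\tilde K/\hat U-\tilde L)\}\big].$$

Substitute this into (3), together with $N\hat\alpha^2\|\hat B\|^2=\hat\alpha\hat U-(\hat U-N\|\hat B\|^2)_+$. ∎

The ratio $\Delta/\Delta^*$ is unchanged by rescaling $\Sigma$, so we may take $V=1$.

**Proposition 3.4 (Dimension-free expansion).** *Let $V=1$, and put*

$$\omega=(1+ND)\min\Big\{1,\frac U{N\|\hat B\|^2}\Big\},\qquad W=2V-U+8\chi\big(K/U-\ell(\hat B)\big).$$

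*Then $|W|\le C$, $\mathbb E\omega^2\le C$, $\mathbb E\omega\ge\frac12$, and*

$$\Big|\frac{\Delta}{\Delta^*}-\mathbb E[\omega W]-(1+ND)\,\mathbb E\big(\hat U-N\|\hat B\|^2\big)_+\Big|\le\frac C{\sqrt N}. \tag{9}$$

*Proof.* By (6) and (7), both calibrations have $1\le U\le2$, $\|\mathbb EZ\|\le1$ and $D\le\frac12$.

*Moments.* Define a positive semidefinite operator $\mathcal T=\mathcal T_x$ on the range of $\mathcal Q'$ by

$$\langle A,\mathcal TA'\rangle=x^\top A\Sigma A'x.$$

Its Hilbert–Schmidt norm is at most its trace $\frac12x^\top\Gamma'x$. This trace and $x^\top\Gamma x$ are nonnegative Gaussian quadratic forms of mean at most one, so their second moments are at most three. Also $\mathbb E\|Z\|^2\le3$. By (T2) and Hölder's inequality, the five variables

$$Z,\qquad\|Z\|^2,\qquad x^\top\Gamma x,\qquad\mathcal T,\qquad\mathcal TZ$$

have $L^p$ norms bounded in terms of $p$ alone. Let $\xi$ be the sum of the norms of their five centered sample means. Then $\|\hat B-B\|\le\xi$, and (T3) gives $\|\xi\|_{L^p}\le C_pN^{-1/2}$.

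Since $D\le2\|\hat B\|^2+2\xi^2$, we have $\omega\le5+2N\xi^2$. Thus $\mathbb E\omega^2\le C$. Since $\mathbb E[N\|\hat B\|^2]=1+ND$, Jensen's inequality gives

$$\mathbb E\omega\ge\mathbb E\frac{1+ND}{1+N\|\hat B\|^2}\ge\frac{1+ND}{2+ND}\ge\frac12.$$

*The main event.* With bars denoting sample means,

$$\hat U=\overline{\|Z\|^2}-\|\bar Z\|^2,\qquad
\tilde K=\langle\overline{\mathcal TZ}-\bar{\mathcal T}\bar Z,\hat B\rangle,\qquad
\tilde L=\frac{\langle\hat B,\bar{\mathcal T}\hat B\rangle}{\|\hat B\|^2}.$$

By (4), the population version of $\tilde K$ is $K$. In particular, $K$ and $W$ are bounded.

For a small absolute constant $\xi_0$, let $\mathcal E=\{\xi\le\xi_0\}$. On $\mathcal E$ we have $\hat U\ge\frac12$ and

$$|\tilde V-V|+|\hat U-U|+|\tilde K-K|+|\tilde L-\ell(\hat B)|\le C\xi.$$

Also $|(1+ND)\hat\alpha-\omega|\le\omega|\hat U/U-1|$. Hence, on $\mathcal E$, the first integrand of (8), multiplied by $1+ND$, differs from $\omega W$ by at most $C\omega\xi$. This error has expectation at most $CN^{-1/2}$.

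*The exceptional event.* Put $s^2=\overline{(\operatorname{tr}\mathcal T)^2}$. Then $0\le\tilde L\le s$, and Cauchy–Schwarz gives $|\tilde K|\le s\,\hat U^{1/2}\|\hat B\|$. Therefore

$$\chi\hat\alpha|\tilde K|/\hat U\le\chi\,\frac{s\,\hat U^{1/2}}{N\|\hat B\|}\le s .$$

The first integrand of (8) is thus bounded in $L^2$. Since $\Pr(\mathcal E^c)\le CN^{-4}$ and $1+ND\le N$, the event $\mathcal E^c$ contributes at most $C/N$. Finally, $\Delta/\Delta^*=(1+ND)N\Delta$, which proves (9). ∎

**Corollary 3.5 (Criteria for loss and for gain).**

*(i) For fixed $G$ and $\Sigma$ with $D>0$, $\Delta/\Delta^*\to J/V^2$ as $N\to\infty$.*

*(ii) Let $V=1$, let $c_0,c_1\in(0,1]$, and suppose $2V-U\ge c_0$. Suppose also that one of the following holds:*

- $2V-U+8(K/U-\ell_*)\ge c_0$;
- $D\ge c_1^2$ *and* $J\ge c_0U$.

*Then $\Delta/\Delta^*\ge c_0/2-C/(c_1\sqrt N)$.*

*Proof.* For (i), take $V=1$. Then $\omega\to U$ and $W\to J/U$ in probability, and $\omega W$ is bounded in $L^2$. For large $N$, the event $\hat U>N\|\hat B\|^2$ requires $\xi$ to exceed a positive constant depending on $D$. It therefore has probability $O(N^{-4})$. By Cauchy–Schwarz, the positive-part term in (9) tends to zero.

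For (ii), the first alternative gives $W\ge c_0$. Under the second, $|\ell(\hat B)-L|\le4\ell_*\xi/c_1$, so $W\ge c_0-C\xi/c_1$. Apply (9) and discard the positive-part term. ∎

### 3.4 The dominance threshold

**Proposition 3.6 (The key inequality).** *If $m(G)\ge4$ and $D>0$, the plug-in satisfies $J\ge V^2/600$.*

*Proof.* Use the decomposition of Lemma 3.2, and rescale $\Sigma$ so that $\sum\rho_i=1$. Put

$$\beta=\sqrt D\in(0,1],\qquad f_i=h_i/\beta .$$

Then $|f_i|\le\rho_i$, $\sum f_i=\beta$ and $\sum f_i^2=L$. Summing Lemma 3.1(a) and (d) over all pairs gives

$$1+\beta^2\le V\le\tfrac53+\beta^2. \tag{10}$$

*Step 1: the negative $f_i$ are small.* By Lemma 3.1(c),

$$-\beta f_i\le-\rho_i^2+\tfrac13\rho_i(1-\rho_i)=\tfrac13\rho_i(1-4\rho_i)\le\tfrac1{48}.$$

If $\varphi=-f_i\ge\frac18$, then $\rho_i\ge\varphi$ gives $\beta\varphi\le\frac13\varphi(1-4\varphi)$, that is, $\varphi\le(1-3\beta)/4$. Hence $f_i\ge-\varepsilon$ for every $i$, where

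$$\varepsilon=\frac{1-3\beta}4\quad\text{if }\beta\le\tfrac16,\qquad\varepsilon=\frac1{48\beta}\quad\text{if }\beta\ge\tfrac16 .$$

*Step 2: reduction to one set of indices.* The numbers $a_i=Vf_i-\beta v_i$ sum to zero, and $\sum f_ia_i=VL-K$. Thus

$$J=V^2-8\sum_i(f_i+\varepsilon)a_i .$$

Let $S=\{i:a_i>0\}$. If $S$ is empty, then $J\ge V^2$. Otherwise $f_i>0$ on $S$, and we put

$$f=\sum_{i\in S}f_i,\qquad k=\frac\beta f\sum_{i\in S}v_i .$$

Then $\sum_Sa_i=f(V-k)>0$. Dropping the indices outside $S$ and using $f_i\le f$ inside it gives

$$J\ge V^2-8f(f+\varepsilon)(V-k). \tag{11}$$

*Step 3: constraints on $f$, $k$ and $V$.* Let $p=\sum_S\rho_i$ and $y=\|\sum_SY_i\|$, so that $f\le y\le p\le1$. The sum of $\langle Y_i,Y_j\rangle$ over $i\in S$, $j\notin S$ equals $\beta f-y^2$. By Lemma 3.1(c), this sum is at least $-p(1-p)/3\ge-\frac1{12}$.

Lemma 3.1(a) gives $\sum_Sv_i\ge p+\beta f$, so

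$$k\ge\beta(1+\beta). \tag{12}$$

Now apply (b) to the pairs with exactly one index in $S$, and (a) to all other pairs. With $e=\frac72(y^2-\beta f)-\frac12p(1-p)$, this gives

$$\sum_Sv_i\ge p+\beta f+e=\tfrac12p+\tfrac12p^2+\tfrac72y^2-\tfrac52\beta f,\qquad V\ge1+\beta^2+2e.$$

We have therefore shown

$$f^2\le\beta f+\tfrac1{12},\qquad k\ge\beta\big(\tfrac12-\tfrac52\beta+4f\big),\qquad V\ge\tfrac34+\beta^2+7f(f-\beta). \tag{13}$$

If $f<\beta$, replace $f$ by $\beta$ and leave $k$ unchanged. This preserves (11), and (13) then follows from (10) and (12). We may thus assume

$$\beta\le f\le F(\beta):=\tfrac12\Big(\beta+\sqrt{\beta^2+\tfrac13}\Big).$$

*Step 4: a scalar inequality.* We claim that there is a real $\zeta$ with

$$T_\zeta:=\zeta(2-\zeta)V+\zeta^2k-8f(f+\varepsilon)\ge\tfrac1{50}. \tag{14}$$

In the first two ranges below, we substitute the lower bounds for $V$ and $k$ from (13), and then the upper bound for $f^2$.

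*Range $\beta\le\frac16$.* Here $2f\le\beta+\frac58$, so

$$T_1\ge\tfrac23+\tfrac12\beta-\tfrac32\beta^2-2f(1-\beta)\ge\tfrac1{24}+\tfrac18\beta-\tfrac12\beta^2\ge\tfrac1{24}.$$

*Range $\frac16\le\beta\le\frac38$.* The convex function $F$ is below $0.26+0.75\beta$ at both endpoints, and hence throughout. Since $\frac1{6\beta}>\beta$,

$$T_{3/2}\ge\tfrac13+\tfrac98\beta-\tfrac{39}8\beta^2-f\Big(\frac1{6\beta}-\beta\Big)
\ge\tfrac5{24}+1.385\beta-\tfrac{33}8\beta^2-\frac{13}{300\beta}.$$

The last expression is concave. It exceeds $0.06$ at $\beta=\frac16$ and $0.03$ at $\beta=\frac38$.

*Range $\frac38\le\beta\le\frac45$.* Put $b=f-\beta\ge0$, so that $b(b+\beta)\le\frac1{12}$. By (13),

$$T_2\ge2\beta(1-\beta)-\Big[\frac16+8b^2+\frac b{6\beta}\Big].$$

For $\beta\ge\frac38$, we have $b\le0.157$ and the bracket is below $0.44$. For $\beta\ge\frac58$, we have $b\le0.113$ and the bracket is below $0.3$. This suffices, since $2\beta(1-\beta)\ge\frac{15}{32}$ on $[\frac38,\frac58]$ and $2\beta(1-\beta)\ge0.32$ on $[\frac58,\frac45]$.

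*Range $\beta\ge\frac45$.* The bound $T_2\ge2\beta(1-\beta)-0.3$ still holds. By (10) and (12),

$$T_3=T_2+5k-3V\ge7\beta-5.3\ge0.3 .$$

This proves (14).

*Step 5: conclusion.* Expanding $(V-\zeta(V-k))^2\ge0$ gives

$$\frac{V^2}{V-k}\ge\zeta(2-\zeta)V+\zeta^2k\ge X+\tfrac1{50},\qquad X:=8f(f+\varepsilon).$$

Since $f<1.08$ and $\varepsilon\le\frac14$, we have $X<11.5$. By (11), $J\ge V^2/(1+50X)\ge V^2/600$. ∎

**Theorem 3.7 (Dominance threshold).** *There is an absolute constant $N_0$ such that the following hold for the plug-in, for all $N\ge N_0$, all $M$ and all $G$.*

*(i) If $m(G)\ge4$, then $\Delta\ge\Delta^*/2000>0$ for every $\Sigma\succ0$.*

*(ii) If $m(G)\le3$, then $\Delta<0$ for some $\Sigma\succ0$.*

*Proof.* *Part (i).* Take $V=1$. Lemmas 3.1 and 3.2 give

$$\|\Sigma\|_{\rm op}\le\tfrac14\operatorname{tr}\Sigma+\sqrt D\le\frac1{\sqrt{12}}+\sqrt D .$$

If $\sqrt D\le\frac1{50}$, then $\ell_*\le0.31^2$, and (7) gives $|K|\le0.31/50$. Thus $1+8(K-\ell_*)>0.18$. If $\sqrt D>\frac1{50}$, use Proposition 3.6. In either case, Corollary 3.5(ii) applies with $c_0=\frac1{600}$ and $c_1=\frac1{50}$.

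*Part (ii).* Direct substitution gives the following three examples. In the first, $\Gamma=\Sigma$. In the others, $\Gamma$ is given by (6).

| $d$ | Group on the support | $\Sigma$ | $V$ | $K$ | $L$ | $J$ |
|---|---|---|---|---|---|---|
| 1 | coordinate sign changes of $\mathbb R^2$ | $I+\mathbf 1\mathbf 1^\top$ | $10$ | $26$ | $5$ | $-92$ |
| 2 | $O(2)$ | $\operatorname{diag}(2,1)$ | $9$ | $9/2$ | $5/2$ | $-63$ |
| 3 | $O(3)$ | $\operatorname{diag}(2,1,1)$ | $18$ | $86/9$ | $3$ | $-284/9$ |

By Corollary 3.5(i), we may choose $N_0$ so that all three have $\Delta<0$ for $N\ge N_0$. Fix such an $N$. We transfer example $d$ to any group with $m(G)=d$.

By (2) and (3), $\Delta$ depends only on the law of $Z$ up to linear isometry, and it scales quadratically with $Z$. It is continuous under $L^2$ convergence of $Z$, by the Lipschitz property in the proof of Lemma 3.3.

If $d\in\{2,3\}$, take an invariant subspace of dimension $d$. It is irreducible, so every invariant symmetric matrix on it is scalar. On symmetric matrices supported there, $\mathcal P_G$ therefore agrees with $\mathcal P_{O(d)}$. Example $d$ transfers exactly.

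If $d=1$, there is a unit vector $u$ with $gu=\eta(g)u$, where $\eta(g)=\pm1$. The matrix $\int\eta(g)g\,dg$ is the orthogonal projection onto

$$\{z:gz=\eta(g)z\text{ for all }g\in G\}.$$

This subspace is proper because $G\not\subset\{\pm I\}$. Choose a unit vector $w$ orthogonal to it. Then $\mathcal P(u\odot w)=0$ and $\mathcal Q(uu^\top)=0$. Let $(z_1,z_2)$ have the law of example 1, and put $x=z_1u+tz_2w$. Then

$$Z/t=2z_1z_2\,(u\odot w)+tz_2^2\,\mathcal Q(ww^\top).$$

As $t\to0$, this converges in $L^2$ to an isometric copy of the variable $Z$ of example 1. Thus $\Delta<0$ for small $t>0$.

In each case, adding a sufficiently small positive multiple of $I$ to $\Sigma$ preserves $\Delta<0$. ∎

### 3.5 Performance guarantees for arbitrary groups

The low-dimensional components can be left out of the shrinkage.

**Corollary 3.8 (Restricted shrinkage).** *Let $\Pi$ be the orthogonal projection onto the sum of all irreducible invariant subspaces of dimension at least four, and suppose $\Pi\ne0$. Compute the plug-in intensity $\hat\alpha_\Pi$ from $\Pi x_1,\dots,\Pi x_N$. For $N\ge N_0$, the estimator*

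$$\hat R-\hat\alpha_\Pi\,\mathcal Q(\Pi\hat R\Pi)$$

*has strictly smaller risk than $\hat R$ at every $\Sigma\succ0$. So does its projection onto the positive semidefinite cone.*

*Proof.* The estimator differs from $\hat R$ only in the diagonal block on the range of $\Pi$. On that block it is the plug-in for a representation with $m\ge4$. Apply Theorem 3.7(i). Projection onto a closed convex set containing $\Sigma$ cannot increase the loss. ∎

Without this restriction, harm is confined to covariances of small *effective dimension* $r=V/(2\ell_*)\ge1$. This is the trace-to-eigenvalue ratio of Bock (1975), applied to the noise in $\hat B$.

**Theorem 3.9 (Relative oracle inequality).** *For every $G$, $M$, $\Sigma$ and $N\ge2$, the plug-in satisfies*

$$\Delta\ge\Big(1-\frac C{\sqrt r}-\frac C{\sqrt N}\Big)\Delta^* .$$

*Proof.* Take $V=1$. By (7), $|K|\le1/(2\sqrt r)$, so $W\ge1-8/\sqrt r$.

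The covariance operator $\mathcal C$ of $Z$ has trace $1$ and largest eigenvalue $1/r$. Hence

$$\operatorname{Var}\big(N\|\hat B-B\|^2\big)\le\frac{\mathbb E\|Z-B\|^4}N+2\operatorname{tr}\mathcal C^2\le\frac CN+\frac2r,$$

$$\operatorname{Var}\big(2N\langle\hat B-B,B\rangle\big)\le\frac{4ND}r .$$

Thus $H=N\|\hat B\|^2$ has mean $1+ND$ and standard deviation at most $C(r^{-1/2}+N^{-1/2})\,\mathbb EH$. By Jensen's inequality,

$$\mathbb E\omega\ge\frac{\mathbb EH}{\mathbb E\max\{1,H\}}\ge\frac{\mathbb EH}{\mathbb EH+\operatorname{sd}(H)}\ge1-C(r^{-1/2}+N^{-1/2}).$$

Insert these bounds and $\mathbb E\omega\le C$ into (9). ∎

### 3.6 The Ledoit–Wolf estimator

For $G=O(M)$, Theorem 3.7 gives the threshold $M\ge4$. The original Ledoit–Wolf intensity has a slightly larger numerator, because it includes the variance of the trace. This moves the threshold by one.

**Theorem 3.10 (Ledoit–Wolf threshold).** *There are absolute constants $N_1$ and $c>0$ such that, for $N\ge N_1$, the Ledoit–Wolf estimator has $\Delta\ge c\Delta^*$ at every $\Sigma\succ0$ if $M\ge5$, and has $\Delta<0$ at some $\Sigma\succ0$ if $2\le M\le4$.*

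*Proof.* By (5) and (6), the matrices $\operatorname{diag}(2,1)$, $\operatorname{diag}(2,1,1)$ and $\operatorname{diag}(5,1,1,1)$ give $J=-160$, $-356/3$ and $-512$. Corollary 3.5(i) proves the second claim.

Now let $M\ge5$. Scale $\Sigma$ to have trace one, so that $U,V\in[1,2]$. Write its eigenvalues as $\lambda_i=\mu+b_i$, with $\mu=1/M\le\frac15$. Then

$$D=\sum b_i^2,\qquad U=1+\mu+D,\qquad2V-U=1+(1-4\mu)(\mu+D)\ge1.$$

The ratio $K/U$ is a weighted average of the numbers $\lambda_ib_i\ge-\mu^2/4\ge-0.01$. If $\sqrt D\le0.1$, then $\ell_*\le0.09$, and so $2V-U+8(K/U-\ell_*)\ge0.2$. Rescaling to $V=1$ changes these quantities by bounded factors. By Corollary 3.5(ii), it remains to prove $J\ge1/250$ when $D>0$.

Put $\nu_i=b_i^2/D$. We have

$$K=(1+\mu)\sum\lambda_i^2b_i+DL,\qquad\sum\lambda_i^2b_i=\sum b_i^2(\lambda_i+\mu).$$

It follows that

$$UL-K=(1+\mu)\Phi,\qquad\Phi=\sum\nu_i\lambda_i(\lambda_i-D)-\mu D .$$

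Since $\sum b_i=0$, Cauchy–Schwarz gives $\sum_{b_i>0}b_i^2\le(M-1)\sum_{b_i<0}b_i^2$. The positive $b_i$ therefore carry $\nu$-weight at most $1-\mu$. In particular,

$$\lambda_i\le\lambda:=\mu+b,\qquad b:=\sqrt{(1-\mu)D}.$$

Since $D\le1-\mu$, we have $D\le\lambda\le1$. The convex function $t(t-D)$ is at most $\lambda(\lambda-D)$ on $[0,\lambda]$, and at most $\mu(\mu-D)_+$ on $[0,\mu]$. Hence

$$\begin{aligned}\Phi&\le(1-\mu)\lambda(\lambda-D)+\mu^2(\mu-D)_+-\mu D\\&=\lambda^2(1-\lambda)+\mu^2\big[b-D+(\mu-D)_+\big].\end{aligned}$$

Next, $b-D\le(1-\mu)/4$, which also gives $\lambda\le D+\frac25$. For $\mu\le\frac15$,

$$\frac{U(2V-U)}{1+\mu}\ge1+\mu-4\mu^2+\tfrac{16}{15}D,\qquad\mu-6\mu^2+2\mu^3\ge-0.024 .$$

Combining these bounds,

$$\frac J{1+\mu}\ge0.976+\tfrac{16}{15}D-0.32\,(0.2-D)_+-8\lambda^2(1-\lambda).$$

If $D\ge\frac15$, the right side is at least $0.976+\frac{16}{75}-\frac{32}{27}>\frac1{250}$. If $D\le\frac15$, it is at least

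$$0.912+\tfrac43D-8\lambda^2(1-\lambda)\ge0.378+\tfrac43\lambda-8\lambda^2(1-\lambda).$$

The last cubic is minimized on $[0,1]$ at $\lambda=(2+\sqrt2)/6$, where it exceeds $0.02$. ∎

## 4 Examples

Throughout this section, $N\ge N_0$.

**Permutation libraries.** A permutation group fixes the all-ones vector. The unrestricted plug-in therefore fails to dominate for every nontrivial candidate in the experiments of Thornton (2026). The table shows what Corollary 3.8 requires for several of them.

| Candidate | Real irreducible dimensions | Action of $\Pi$ |
|---|---|---|
| $S_5^{11}$ (stock sectors) | $1,4$ | subtract each sector mean |
| $\mathbb Z_5\wr S_{11}$ | $1,10,22$ | subtract the overall mean |
| $S_{20}^5$ (gene pathways) | $1,19$ | subtract each pathway mean |
| $\mathbb Z_{20}\wr S_5$ | $1,4,5,10$ | subtract the overall mean |
| Abelian and dihedral groups | at most $2$ | $\Pi=0$ |

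The means are taken across the coordinates of each observation.

Theorem 3.9 also covers the last row. If $\Sigma$ has condition number $\kappa$ and the invariant symmetric matrices have dimension $d_G$, then

$$r\ge\kappa^{-2}\big(M(M+1)/2-d_G\big).$$

Indeed, $\ell$ lies between the squares of the extreme eigenvalues of $\Sigma$.

**Other targets.** The group $O(M_1)\times\dots\times O(M_k)$ gives a blockwise scalar target, and its plug-in dominates exactly when every block has at least four coordinates. The plug-in with the Kronecker target $A\otimes I_d$, where $A$ is unrestricted and $d\ge2$, dominates exactly when $d\ge4$.

**Group order.** The quaternion group has order eight. Acting on $\mathbb H^n=\mathbb R^{4n}$ by left multiplication, it has $m(G)=4$ and gives dominance for every $n$. The symmetric group has order $M!$ and never gives dominance.

## 5 Discussion

**Why the threshold is four.** At $\Sigma=I$, the residual noise for $O(3)$ is isotropic in five dimensions. The normal-mean analogy would therefore suggest that three variables suffice. The failure occurs away from the target, at covariances such as $\operatorname{diag}(2,1,1)$. There the effective dimension has dropped, and the correlation term $8K$ in (5) is not yet large enough to compensate. Proposition 3.6 shows that this intermediate region disappears when $m(G)\ge4$, whatever the multiplicities and types of the irreducible components.

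**The size of the harm.** The three examples in Theorem 3.7 have excess risk of order $N^{-2}$, against a total risk of order $N^{-1}$. Their embeddings in larger representations are ill-conditioned. Theorem 3.9 shows that, for large $N$, ill-conditioning is necessary when the target has large codimension.

**Scope.** The constants $N_0$ and $N_1$ have not been computed, and the proof does not determine whether the positive statements extend to every $N\ge2$. The results concern Gaussian data with known mean, Frobenius loss and a group fixed in advance. By convexity, any fixed weighted average of dominating estimators from a library also dominates. Selection of the group or the intensity by held-out likelihood is not covered.

## 6 Conclusion

Beyond an absolute sample size, plug-in shrinkage toward a symmetry improves on the sample covariance at every Gaussian population exactly when the group has no invariant subspace of dimension one, two or three. For the Ledoit–Wolf estimator, the corresponding condition is that there are at least five variables. When a group has both small and large irreducible components, shrinking only the large ones restores the guarantee, with no assumption that the symmetry is even approximately correct.
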